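# Limits of Cost-Aware Ambiguity Sets for Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware distributionally robust optimization (CADRO) tailors its ambiguity set to the cost function in order to tighten out-of-sample certificates. We determine how much such tailoring can save for convex programs with $n$ variables, a compact feasible set and $d$ scenarios, at confidence $1-\beta\ge 15/16$. We construct a polytope that never sees the cost, yet certifies its least-norm solution for every such program at every sample size. On every instance, its expected conservatism is at most four times that of *any* valid method, provided it receives $O(1+\min\{n,d\}/\log(1/\beta))$ times as many samples. This factor is optimal up to a constant. If $\log(1/\beta)\ge C_\eta n\log(2n)$, a second polytope is asymptotically within a factor $1+\eta$ of every valid method, on instances with a unique minimizer at which the cost has positive variance. In contrast, already for $n=2$, CADRO with its sample average pilot can need order $d$ samples, and a Kullback–Leibler ball around $m$ samples needs a radius of order $\min\{1,d/m\}$.

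## I. Introduction

This paper concerns stochastic programs of the form
$$\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)],\tag{1}$$
where $X\subset\mathbb R^n$, and $\xi$ takes one of $d$ values according to a law known only through $m$ independent samples. Along with a decision, one often needs a *certificate*: a number that bounds the true expected cost of that decision with probability $1-\beta$. Distributionally robust optimization (DRO) supplies both by minimizing the worst-case expected cost over an *ambiguity set* of distributions.

Classical ambiguity sets are balls that contain the true law, so their size grows with $d$. Schuurmans and Patrinos [1] pointed out that a ball spends confidence on directions that hardly affect the cost. Their method, CADRO, computes a pilot solution by sample average approximation (SAA) on part of the data. The remaining data calibrate a half-space whose normal is the pilot's cost vector. A sequel [2] replaces the half-space by stochastic dominance constraints and leaves bounds on conservatism to future work. We ask how much any method can gain from knowing the cost.

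The natural competitor is a set that ignores the cost but need not contain the true law. Empirical likelihood theory shows that small divergence balls give asymptotically valid bounds [3], [4]. Finite-sample results that avoid a dependence on $d$ calibrate the set with Lipschitz constants or covering numbers of the cost class [5], [6]. Kullback–Leibler (KL) balls are optimal in the large deviation regime [7], but their finite-sample guarantee carries a factor $(m+1)^d$, and they can fail on infinite sample spaces [8].

We show that for convex costs, knowing the dimension $n$ is enough. Our sets combine two existing ideas. The first is to form confidence bounds from subsample means [9], [10]. The second is that the solution of a convex scenario program is determined by few scenarios [11], in the version for expected shortfall due to Ramponi and Campi [12].

*Contributions.* For convex problems with compact $X$ and $\beta\le1/16$: (i) we give a cost-oblivious ambiguity set with a finite-sample guarantee that needs no Lipschitz or scale parameter (Theorem 1); (ii) we prove that, up to a factor four in conservatism, no method saves more than a factor $O(1+\min\{n,d\}/\log(1/\beta))$ in samples over this set on any instance, and that this order is tight (Theorems 2 and 3); (iii) when $\log(1/\beta)$ is large relative to $n\log(2n)$, we attain the optimal leading constant up to $1+\eta$ on nondegenerate instances (Theorem 4); (iv) we give a planar example on which CADRO with the SAA pilot and KL balls both pay for $d$, whereas our set does not (Theorem 5).

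*Notation.* We write $[d]=\{1,\dots,d\}$, $\Delta$ for the probability simplex in $\mathbb R^d$, $e_i$ for its vertices, and $a_+=\max\{a,0\}$. For $v\in\mathbb R^d$, $v_{\max}$ is the largest entry and $\operatorname{rg}(v)$ is the largest minus the smallest. The standard normal distribution function is $\Phi$.

## II. Problem Statement

Let $\xi\in[d]$ with $d\ge2$. Put $\ell_i=\ell(\cdot,i)$, $L=(\ell_1,\dots,\ell_d)$, $V(x,p)=\langle p,L(x)\rangle$ and $V^\star(p)=\min_{x\in X}V(x,p)$.

**Assumption 1 (Convex problem).** The set $X\subset\mathbb R^n$, $n\ge1$, is nonempty, compact and convex. Each $\ell_i$ is continuous and convex on $X$.

Assumption 1 holds throughout. We call $(X,L)$ a *problem* and $(X,L,p)$ an *instance*. We always take $\beta\le1/16$, and abbreviate
$$\lambda=\log(1/\beta),\qquad \bar n=\min\{n,d\}.$$

A *method* for a problem maps i.i.d. samples $\xi_1,\dots,\xi_m$, and possibly independent randomness, to a pair $(\hat x,\hat V)\in X\times\mathbb R$. It is *valid* if
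$$\mathbb P_p[V(\hat x,p)\le\hat V]\ge1-\beta\qquad\text{for all }p\in\Delta.\tag{2}$$
A method may exploit the problem in any way. In particular, this covers CADRO with any pilot, data split and valid mean bound. Its *conservatism* on an instance is
$$\Gamma=\mathbb E_p\big(\hat V-V^\star(p)\big)_+ .$$

A *cost-oblivious rule* maps the samples to a nonempty compact convex set $\mathcal A\subseteq\Delta$, using only $n,d,m,\beta$. With $R(v)=\max_{q\in\mathcal A}\langle q,v\rangle$, it gives the method
$$\hat V=\min_{x\in X}R(L(x)),\qquad \hat x=\text{the minimizer of least Euclidean norm}.\tag{DRO}$$
The rule is *$n$-valid* if this method is valid for every problem in $n$ variables.

We compare methods through the modulus
$$\omega(r)=\max\{V^\star(q): q\in\Delta,\ \mathrm{KL}(p\|q)\le r\}-V^\star(p),$$
which depends on the instance. Two known facts will be used. For $r>0$, duality gives [7, Prop. 2]
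$$\max_{\mathrm{KL}(p\|q)\le r}\langle q,v\rangle=\min_{\alpha\ge v_{\max}}\Big\{\alpha-e^{-r}\prod_{i:\,p_i>0}(\alpha-v_i)^{p_i}\Big\}.\tag{3}$$
For any laws $P,Q$ and event $E$, the data processing inequality gives
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\tag{4}$$

## III. Cost-Oblivious DRO

### A. Motivation

CADRO is valid because its calibration data played no part in choosing the pilot. A convex minimax problem can produce this independence by itself. Divide the data into blocks and minimize the largest block average of the cost. By Helly's theorem, $n+1$ blocks determine the solution. Every other block then acts as calibration data, and has an average no larger than the optimal value. The optimization thus selects the training set, and the ambiguity set does not need to know the cost.

### B. Ambiguity set parameterization

Set
$$k=\bar n+\lceil\lambda\rceil,\qquad K=20k,\qquad b=\lfloor m/K\rfloor .$$
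Take $K$ disjoint blocks of $b$ samples, and let $h_j$ be the sum of $e_{\xi_t}$ over block $j$. With $W=\{w\in[0,1/k]^K:\sum_jw_j=1\}$, define the *block set*
$$\mathcal A=\Big\{\tfrac1{b+1}\Big(\nu+\sum_{j=1}^Kw_jh_j\Big):\ \nu\in\Delta,\ w\in W\Big\}.\tag{5}$$
Then $R(v)$ is the mean of the $k$ largest of the numbers
$$g_j(v)=\frac{\langle h_j,v\rangle+v_{\max}}{b+1},\qquad j\in[K].$$
Averaging $k$ blocks, instead of taking the largest one, avoids a logarithmic loss.

**Proposition 1 (Block bound).** For fixed $v$, $\ \mathbb P_p[g_j(v)\ge\langle p,v\rangle]\ge1/e$.

*Proof.* Feige's inequality states that $b$ independent nonnegative variables of mean one have a sum below $b+1$ with probability at least $1/e$ [13], [14], [15]. The claim is trivial if $b=0$ or $\langle p,v\rangle=v_{\max}$. Otherwise, apply the inequality to $(v_{\max}-v_{\xi_t})/(v_{\max}-\langle p,v\rangle)$. ∎

The sharp constant is due to [14], [15]. Feige's original constant $1/13$ would only change our numerical constants.

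### C. Tractable reformulation

For the block set, (DRO) is the convex program
$$\hat V=\min_{x\in X,\ s\in\mathbb R}\ s+\frac1k\sum_{j=1}^K\big(g_j(L(x))-s\big)_+ .$$
It is a linear program when $X$ is a polytope and the costs are piecewise affine. Selecting the least-norm minimizer takes one further convex program.

## IV. Theoretical Properties

### A. Out-of-sample guarantee

We begin with a consequence of obliviousness.

**Lemma 1 (Projected coverage).** If a rule is $n$-valid, then $\mathbb P_p[Bp\in B\mathcal A]\ge1-\beta$ for every $p\in\Delta$ and every matrix $B$ with $d$ columns and at most $n$ rows.

*Proof.* Pad $B$ with zero rows. Let $X$ be the unit ball and $\ell_i(x)=\langle B(e_i-p),x\rangle$, so that $V(\cdot,p)\equiv0$. If $Bp\notin B\mathcal A$, strict separation gives $\hat V<0$, and the certificate fails. ∎

**Theorem 1 (Out-of-sample guarantee).** The block set (5) is $n$-valid for all $d$ and $m$.

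*Proof.* First let $n\le d$. Apply Lemma A.1 to $f_j=g_j\circ L$. Since $k+n\le2k$, there is a set $I$ of $2k$ blocks with $\hat x=x_I$ and $f_j(x_I)\le\hat V$ for all $j\notin I$. Here $x_I$ is the solution computed from the blocks in $I$ alone. If the certificate fails, then
$$f_j(x_I)<V(x_I,p)\qquad\text{for all }j\notin I.\tag{6}$$
Now fix $I$ and condition on its blocks. By Proposition 1, (6) has probability at most $(1-1/e)^{18k}$. A union bound over $I$, as in sample compression [16], bounds the failure probability by
$$\binom{20k}{2k}(1-1/e)^{18k}\le e^{6.51k-8.25k}\le\beta .$$

If $n>d$, the rule coincides with the one for $n=d$. Lemma 1 with the identity matrix gives $p\in\mathcal A$ with probability at least $1-\beta$, which implies (2). ∎

### B. Comparison with every valid method

The next bound is a finite-sample form of the change-of-measure argument of [7].

**Proposition 2 (Unavoidable conservatism).** Every valid method satisfies $\Gamma\ge\frac12\,\omega\big(\lambda/(4m)\big)$ on every instance.

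*Proof.* Let $q$ attain $\omega(\lambda/(4m))$, and put $E=\{\hat V<V^\star(q)\}$. Validity at $q$ gives $\mathbb P_q(E)\le\beta$. By (4), $\lambda\,\mathbb P_p(E)\le\lambda/4+\log2\le\lambda/2$. Outside $E$, we have $\hat V-V^\star(p)\ge\omega(\lambda/(4m))$. ∎

**Theorem 2 (Ceiling on the gain from cost-awareness).** On every instance, the block set satisfies
$$\Gamma\le2\,\omega(100k/m).\tag{7}$$
Consequently, if $m\ge600(1+\bar n/\lambda)\,m_0$, its conservatism is at most four times that of any valid method using $m_0$ samples.

*Proof.* Let $r=100k/m=5K/m$ and $U=V^\star(p)+\omega(r)$. By the minimax theorem and (3), there are $x\in X$ and $\alpha\ge v_{\max}$, where $v=L(x)$, such that
$$U=\alpha-e^{-r}G,\qquad G=\prod_{i:\,p_i>0}(\alpha-v_i)^{p_i}.$$
Put $\mu=\langle p,v\rangle$. Since $\hat V\le R(v)$ and $\mu\ge V^\star(p)$, (7) follows once we show
$$\mathbb E(R(v)-\mu)_+\le2(U-\mu).\tag{8}$$
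If $G=0$, then $R(v)\le\alpha=U$ and (8) holds. Otherwise let $y=(\alpha-v_\xi)/G>0$. Then $\mathbb E\log y=0$, so $\Psi=\mathbb Ey-1\ge0$, and
$$\alpha-\mu=G(1+\Psi),\qquad U-\mu=G(\Psi+1-e^{-r}).$$

The function $y-2\log y-e^{1-y}$ vanishes with its derivative at $y=1$. It is convex because $y^2e^{1-y}\le4/e<2$. It is therefore nonnegative, and so
$$\mathbb Ee^{1-y}\le1+\Psi\le e^\Psi .$$

Suppose $b\ge1$. For a set $J$ of $k$ blocks, let $\bar y_J$ be the mean of $y$ over its $kb$ samples, and let $Z=\max_J(1-\bar y_J)_+$. Then
$$\mathbb Ee^{kbZ}\le1+\tbinom Kk e^{kb\Psi}\le2(20e)^ke^{kb\Psi}.$$
Jensen's inequality gives $\mathbb EZ\le\Psi+5/b$. Moreover, $R(v)\le\alpha-G\frac b{b+1}(1-Z)$. Hence
$$\mathbb E(R(v)-\mu)_+\le G\Big(2\Psi+\frac6{b+1}\Big)\le G\Big(2\Psi+\frac r{\log2}\Big).$$
For every $b\ge0$ we also have $R(v)-\mu\le G(1+\Psi)$, and $b=0$ forces $r>5$. Since $\min\{1,r/\log2\}\le2(1-e^{-r})$, this proves (8).

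Finally, the condition on $m$ implies $100k/m\le\lambda/(4m_0)$, so the last claim follows from Proposition 2. ∎

For costs with values in $[0,1]$, Pinsker's inequality gives $\omega(r)\le\sqrt{r/2}$. In that case (7) yields
$$\Gamma\le15\sqrt{(\bar n+\lceil\lambda\rceil)/m}.\tag{9}$$

### C. The ceiling is attained

**Theorem 3 (Price of obliviousness).** For every $n$-valid rule, even a randomized one, there is an instance with a one-point feasible set and costs in $[0,1]$ on which
$$\Gamma\ge\tfrac1{32}\min\Big\{1,\sqrt{(\bar n+\lambda)/m}\Big\}.$$

On any such instance, CADRO with the Hoeffding bound of [1] and $m'$ calibration samples has $\Gamma\le\sqrt{\lambda/(2m')}+1/(4\sqrt{m'})\le\sqrt{\lambda/m'}$. Thus, for large $m'$, a rule that always comes within a factor four of CADRO needs $m=\Omega((1+\bar n/\lambda)m')$ samples.

*Proof.* We use an Assouad-type prior. Let $n_0=\min\{n,\lfloor d/2\rfloor\}\ge\bar n/3$. Label $2n_0$ of the scenarios by $(j,s)\in[n_0]\times\{\pm1\}$, and set $(Bq)_j=q_{(j,1)}-q_{(j,-1)}$. For $\tau,u\in\{\pm1\}^{n_0}$ and $\delta=\frac14\min\{1,\sqrt{n_0/m}\}$, put
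$$p^\tau_{(j,s)}=\frac{1+\delta s\tau_j}{2n_0},\qquad v^u_{(j,s)}=\frac{1+su_j}2 .$$
All other scenarios have probability zero and cost $1/2$. Then $Bp^\tau=\delta\tau/n_0$, and $\langle q,v^u\rangle=\frac12+\frac12\langle Bq,u\rangle$ for all $q\in\Delta$.

Draw $\tau$ uniformly and a sample $S$ from $p^\tau$. The likelihood factorizes, so the $\tau_j$ are independent given $S$. Let $\rho_j=\mathbb E[\tau_j\mid S]$. Then $\mathbb E|\rho_j|$ is the total variation distance between the laws of $S$ given $\tau_j=1$ and given $\tau_j=-1$. By convexity and Pinsker's inequality,
$$\mathbb E|\rho_j|\le\Big(\frac{m\delta}{2n_0}\log\frac{1+\delta}{1-\delta}\Big)^{1/2}\le\frac38 .$$

Given $(\tau,S,\mathcal A)$, draw independent pairs of signs $(u_j,\tau'_j)$ such that $u_j$ is uniform, $\tau_j'$ has mean $\rho_j$, and they differ with probability $|\rho_j|/2$. Then $u$ is independent of $(\tau,S,\mathcal A)$, while $(\tau',S,\mathcal A)$ has the same law as $(\tau,S,\mathcal A)$. Therefore $Y=\langle\tau'-\tau,u\rangle/n_0$ satisfies $Y\le2$ and $\mathbb EY\ge5/8$.

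By Lemma 1, $Bp^{\tau'}\in B\mathcal A$ with probability at least $1-\beta$. On this event, $R(v^u)-\langle p^\tau,v^u\rangle\ge\delta Y/2$. The average of $\Gamma$ over the instances with cost vector $v^u$ and law $p^\tau$ is thus at least $\frac\delta2(\frac58-2\beta)\ge\delta/4$. Some instance therefore has $\Gamma\ge\frac1{16}\min\{1,\sqrt{n_0/m}\}$.

Next take the cost vector $e_1$ and $p=(e_1+e_2)/2$. Then $\omega(r)\ge\frac12\sqrt{1-e^{-2r}}$, and Proposition 2 gives $\Gamma\ge\frac18\min\{1,\sqrt{\lambda/m}\}$. Since $\bar n+\lambda\le4\max\{n_0,\lambda\}$, one of these two instances proves the claim. ∎

### D. The sharp constant at high confidence

When $\lambda\ge n$, Theorem 2 leaves cost-aware methods a constant-factor advantage. At higher confidence, that factor tends to one. For a minimizer $x^\star$ of $V(\cdot,p)$, let $\sigma^2$ be the variance of $\ell(x^\star,\xi)$ under $p$.

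**Theorem 4 (Sharp constant).** For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that the following holds whenever $\lambda\ge C_\eta n\log(2n)$.

(i) For all $d$ and $m$ there is a deterministic $n$-valid rule such that, on every instance and for every minimizer $x^\star$,
$$\Gamma\le(1+\eta)\,\sigma\sqrt{\frac{2\lambda}m}+C_\eta\operatorname{rg}(L(x^\star))\frac\lambda m .$$

(ii) On every instance with a unique minimizer and $\sigma>0$, every sequence of valid methods satisfies $\liminf_{m\to\infty}\sqrt m\,\Gamma\ge(1-\eta)\,\sigma\sqrt{2\lambda}$.

Part (ii) is a standard local asymptotic bound. Part (i) matches it without knowing the cost, with a remainder that does not depend on $d$.

*Proof of (i). Parameters.* Let $\epsilon=\eta/100$. Let $\psi$ be truncation to $[-D,D]$, with $D\ge1$ chosen so that $\mathbb E[z\psi(z)]\ge1-\epsilon$ for a standard normal $z$. Given $t>0$, call a vector $z\in\mathbb R^K$ *regular* if
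$$\sum_jz_j\ge-(1-4\epsilon)tK,\qquad\sum_jz_j\psi(z_j)\ge(1-2\epsilon)K,\qquad\sum_jz_j^2\le(1+\epsilon)K.\tag{10}$$
By Chernoff's bound, a standard Gaussian vector violates each of the last two conditions with probability at most $e^{-cK}$, where $c=c(\epsilon)>0$. Set
$$t=\min\{\epsilon/D,\sqrt c\},\qquad\zeta=(\epsilon t/2)^2,\qquad\vartheta=\frac\zeta{4(n+1)},\qquad K=\Big\lceil\frac{2\lambda}{(1-10\epsilon)t^2}\Big\rceil .$$
Choose an integer $\kappa\ge1/\epsilon$ with $2(12/\kappa)^{\zeta/2}\le1/e$. The numbers $t,\zeta,\kappa$ depend only on $\eta$. For large $C_\eta$, the assumption on $\lambda$ makes $\vartheta K/\log K$ large enough for Lemma A.3, which supplies a family $\mathcal J$ of subsets of $[K]$.

*The rule.* Form $K$ blocks of size $b=\lfloor m/K\rfloor$. If $b<\kappa$, take $\mathcal A=\Delta$. This is valid, and its conservatism is at most $\operatorname{rg}(L(x^\star))\le\operatorname{rg}(L(x^\star))\kappa K/m$, as required.

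Otherwise, let $\mathcal B_j\subseteq\Delta$ be the total variation ball of radius $\kappa/b$ around the empirical law of block $j$. Its support function $\tilde g_j(v)$ is the block mean after the $\kappa$ smallest observations are replaced by $v_{\max}$. This is Anderson's bound [17], also used in [1]. Define
$$\mathcal A=\operatorname{conv}\bigcup_{J\in\mathcal J}\frac1{|J|}\sum_{j\in J}\mathcal B_j,\qquad\text{so that}\qquad R(v)=\max_{J\in\mathcal J}\frac1{|J|}\sum_{j\in J}\tilde g_j(v).$$

*Validity.* Apply Lemma A.1 with $k=1$ to the functions $|J|^{-1}\sum_{j\in J}\tilde g_j\circ L$. It gives $\hat x=x_I$ for a subfamily $I\subseteq\mathcal J$ with at most $n+1$ members. If the certificate fails, then
$$R(L(x_I))<V(x_I,p).\tag{11}$$
Fix $I$, and let $T_0$ be the union of its members, so that $|T_0|\le2(n+1)\vartheta K=\zeta K/2$. Condition on the blocks in $T_0$. This fixes $v=L(x_I)$.

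Apply Lemma A.2 independently to each block $j\notin T_0$, and draw fresh normals for $j\in T_0$. We obtain a standard Gaussian vector $z\in\mathbb R^K$ and a number $s\ge0$ such that
$$\tilde g_j(v)\ge\langle p,v\rangle+sz_j\qquad\text{for all }j\notin T_0\cup T_1 .$$
Here $T_1$ contains each block independently with probability at most $12/\kappa$. Thus $\mathbb P[|T_1|>\zeta K/2]\le2^K(12/\kappa)^{\zeta K/2}\le e^{-K}$.

Suppose that $z$ is regular and $|T_1|\le\zeta K/2$. Then some $J\in\mathcal J$ avoids $T_0\cup T_1$ and has $\sum_{j\in J}z_j\ge0$, which rules out (11). Hence (11) has probability at most
$$e^{-(1-4\epsilon)^2t^2K/2}+2e^{-cK}+e^{-K}\le4e^{-(1-8\epsilon)t^2K/2}.$$
There are at most $|\mathcal J|^{n+1}\le e^{\epsilon t^2K/2}$ choices of $I$. The failure probability is therefore at most $4e^{-(1+\epsilon)\lambda}\le\beta$.

*Conservatism.* Let $v=L(x^\star)$. Each $\tilde g_j(v)$ exceeds its block mean by at most $\kappa\operatorname{rg}(v)/b$. Each $J\in\mathcal J$ contains at least $m_1=(1-3\epsilon)\vartheta Kb$ samples. Put $\Lambda=\log(|\mathcal J|+1)/m_1$. The maximal form of Bernstein's inequality [18, Cor. 2.6] gives
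$$\Gamma\le\sigma\sqrt{2\Lambda}+\operatorname{rg}(v)\Big(\frac\Lambda3+\frac\kappa b\Big).$$
Since $b\ge\kappa\ge1/\epsilon$, we have $1/b\le(1+\epsilon)K/m$. Also $t^2K/2\le(1+12\epsilon)\lambda$. By Lemma A.3(b),
$$\Lambda\le\frac{(1+5\epsilon)t^2}{2(1-3\epsilon)b}\le(1+30\epsilon)\frac\lambda m .$$
As $\kappa/b$ is at most $\lambda/m$ times a function of $\eta$, this proves (i).

*Proof of (ii).* Fix $h>0$, and put $q_i=p_i\big(1+h(\ell_i(x^\star)-V^\star(p))/(\sigma\sqrt m)\big)$, which lies in $\Delta$ for large $m$. Danskin's theorem gives $V^\star(q)=V^\star(p)+(h\sigma+o(1))/\sqrt m$. Under $p$, the log-likelihood ratio of the sample converges in law to $\mathcal N(-h^2/2,h^2)$.

The event $\{\hat V<V^\star(q)\}$ has $q$-probability at most $\beta$. By the Neyman–Pearson lemma, its $p$-probability is at most $\Phi(h-z_\beta)+o(1)$, where $z_\beta=\Phi^{-1}(1-\beta)$. Fatou's lemma now yields
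$$\liminf_m\sqrt m\,\Gamma\ge\sigma\int_0^\infty\Phi(z_\beta-h)\,dh\ge\sigma z_\beta .$$
Finally, $z_\beta\ge(1-\eta)\sqrt{2\lambda}$ for large $\lambda$. ∎

## V. Illustrative Example

We now show that neither CADRO nor a smaller KL ball has the guarantees of the block set. The example starts from Feldman's planar construction [19], in which some SAA minimizer overfits. We make the minimizer encode the sample, so that tie-breaking cannot help. Burla and Livni [20] obtained unique overfitting minimizers for Lipschitz costs in high dimension.

**Theorem 5 (Two variables suffice).** Let $d\ge3$ and $N=\min\{d-2,m\}$. There are instances with $n=2$ and piecewise affine costs in $[0,1]$ such that:

(i) The SAA pilot is unique for every training size in $[m]$. CADRO with this pilot has $\Gamma\ge N/(5m)$, whether it uses the half-space of [1] with any valid mean bound or the dominance set of [2].

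(ii) Given $0<r<N/(8m)$, let $\mathcal A=\{q:\mathrm{KL}(\hat p\|q)\le r\}$, where $\hat p$ is the empirical law. With probability at least $1/3$, every minimizer of $R\circ L$ violates its certificate.

For $d\ge m+2$, the conservatism of CADRO is thus at least $1/5$, while (9) bounds that of the block set by $15\sqrt{(3+\lambda)/m}$. The instances depend on $m$ and have very large slopes, so this does not contradict the consistency theorem of [1].

*Proof.* Let $p_i=1/(2m)$ for $i\in[N]$, and put the remaining mass on scenario $N+1$. Choose $c_1,\dots,c_{N+1}\in(0,1)$ linearly independent over $\mathbb Q$. Let $\Pi$ be the finite set of empirical laws of at most $m$ points of $[N+1]$. The numbers $c_\pi=\sum_i\pi_ic_i$, $\pi\in\Pi$, are distinct. Let $\delta\in(0,1)$ be the smallest squared distance between two of them.

On $X=\{x:0\le x_1\le1,\ x_1^2\le x_2\le1\}$, consider for $c\in(0,1)$ the affine function
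$$\phi_c(x)=x_2-2cx_1+c^2=(x_2-x_1^2)+(x_1-c)^2\in[0,2].$$
It vanishes only at $(c,c^2)$. For a small $\varepsilon\in(0,1/2]$, define
$$\ell_i=\max\Big\{\varepsilon\phi_{c_i},\ \max_{\pi\in\Pi:\,\pi_i=0}\big(1-\phi_{c_\pi}/\delta\big)\Big\}\quad(i\le N+1),\qquad\ell_i\equiv1\quad(i>N+1).$$
Evaluating at $(0,1)$ shows that $V^\star(p)\le2\varepsilon$. At $x_\pi=(c_\pi,c_\pi^2)$, we have $\ell_i(x_\pi)=\varepsilon(c_i-c_\pi)^2$ if $\pi_i>0$, and $\ell_i(x_\pi)=1$ otherwise. With $s_\pi=\sum_i\pi_i(c_i-c_\pi)^2\le1$, it follows that
$$V(x,\pi)\ge\varepsilon\big(\phi_{c_\pi}(x)+s_\pi\big),\quad\text{with equality at }x=x_\pi.\tag{12}$$
Hence $x_\pi$ is the unique SAA minimizer for $\pi$.

For a sample of at most $m$ points, let $M$ be the $p$-mass of the unobserved scenarios in $[N]$. Then $M\le N/(2m)$ and $\mathbb EM\ge N/(4m)$. Consequently, $\mathbb P[M\ge N/(8m)]\ge1/3$.

(i) Let $\pi$ and $M$ refer to the training sample, and put $v=L(x_\pi)$. Both ambiguity sets constrain $q$ only through the law of $v_\xi$ under $q$. Given the training sample, both contain $p$ with probability at least $1-\beta$.

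Obtain $q$ from $p$ by moving the unobserved mass $M$ to scenario $d$. All scenarios involved have $v_i=1$, so $q$ belongs to the set whenever $p$ does. In that case $\hat V\ge V^\star(q)\ge M$. Thus $\Gamma\ge(1-\beta)N/(4m)-2\varepsilon\ge N/(5m)$ for small $\varepsilon$.

(ii) Let $\pi=\hat p$. The ball contains $e^{-r}\pi+(1-e^{-r})e_d$, so (12) gives
$$R(L(x))\ge1-e^{-r}+e^{-r}\varepsilon\big(\phi_{c_\pi}(x)+s_\pi\big).$$
Taking $\alpha=1$ in (3), and using $\log(1-a)\ge-a-a^2$ on $[0,1/2]$, gives
$$R(L(x_\pi))\le1-e^{-r}+e^{-r}(\varepsilon s_\pi+\varepsilon^2).$$
Therefore $\hat V\le r+2\varepsilon$, and every minimizer has $\phi_{c_\pi}(\hat x)\le\varepsilon$. The latter implies $V(\hat x,p)\ge(1-\varepsilon/\delta)M$. For small $\varepsilon$, this exceeds $\hat V$ whenever $M\ge N/(8m)$. ∎

## VI. Conclusion and Future Work

For convex programs with finitely many scenarios, knowing the cost can save a factor of order $1+\min\{n,d\}/\log(1/\beta)$ in samples, and no more, up to a factor four in conservatism. The bound applies instance by instance to every valid method, so it also limits future refinements of CADRO. Under the conditions of Theorem 4, the advantage disappears to leading order as $\beta\to0$.

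Our constants are not optimized, and we make no claim about performance on small problems such as the experiment in [1]. The family $\mathcal J$ is obtained by a probabilistic argument. The best constant when $\log(1/\beta)$ is comparable to $n$ remains open, and nonconvex costs are not covered.

## Appendix

### A. Technical lemmas

The first lemma is a version of the support-counting argument of [11], [12]. We prove it because ties are unavoidable for discrete data.

**Lemma A.1 (Compression).** Let $f_1,\dots,f_K$ be continuous and convex on $X$, and let $k\in[K]$. For $I\subseteq[K]$ with $|I|\ge k$, let $F_I(x)$ be the mean of the $k$ largest values $f_j(x)$, $j\in I$, and let $x_I$ be its least-norm minimizer. There is a set $I_0$ with $k\le|I_0|\le k+n$ such that every $I\supseteq I_0$ satisfies
$$x_I=x_{[K]},\qquad F_I(x_I)=F_{[K]}(x_I),\qquad f_j(x_I)\le F_I(x_I)\quad(j\notin I).$$

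*Proof.* Fix $\epsilon>0$. Put $\varphi_j=f_j+\epsilon\|\cdot\|^2$ on $X$, and $\varphi_j=+\infty$ elsewhere. Let $x_I^\epsilon$ be the unique minimizer of $H_I=F_I+\epsilon\|\cdot\|^2$, and write $z=x^\epsilon_{[K]}$.

We have $H_{[K]}=\max_{w\in W}\sum_jw_j\varphi_j$ on $X$, with $W$ as in Section III. By the minimax theorem, there is $w^0\in W$ such that $z$ minimizes $\sum_jw^0_j\varphi_j$, with value $H_{[K]}(z)$. All $\varphi_j$ have the same domain, so the sum rule [21, Thm. 23.8] gives $a_j\in\partial\varphi_j(z)$, for $j\in\operatorname{supp}w^0$, with $\sum_jw^0_ja_j=0$.

Let $w$ be a vertex that maximizes $\sum_jw_j\varphi_j(z)$ over the polytope
$$\Big\{w\in W:\ \operatorname{supp}w\subseteq\operatorname{supp}w^0,\ \sum_jw_ja_j=0\Big\}.$$
At most $n+1$ entries of $w$ lie strictly between $0$ and $1/k$. If there is such an entry, at most $k-1$ entries equal $1/k$. Hence $I_0=\operatorname{supp}w$ has between $k$ and $k+n$ elements. For $I\supseteq I_0$ and $x\in X$,
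$$H_I(x)\ge\sum_jw_j\varphi_j(x)\ge\sum_jw_j\varphi_j(z)\ge H_{[K]}(z)\ge H_I(z).$$
Thus $x_I^\epsilon=z$ and $F_I(z)=F_{[K]}(z)$.

Let $\epsilon\to0$ along a sequence on which $I_0$ is constant. Since $x_I^\epsilon\to x_I$ for each $I$, the two equalities follow. Finally, if $f_j(x_I)>F_I(x_I)$ for some $j\notin I$, exchanging $f_j(x_I)$ for the smallest of the $k$ selected values would give $F_{[K]}(x_I)>F_I(x_I)$. ∎

**Lemma A.2 (Gaussian minorant).** Fix $v$, $p$ and integers $1\le\kappa\le b$. Let $\tilde g$ be the mean of $b$ i.i.d. copies of $v_\xi$ after the $\kappa$ smallest are replaced by $v_{\max}$. There are a constant $s\ge0$ and a coupling with a standard normal $z$ such that $\mathbb P[\tilde g<\langle p,v\rangle+sz]\le12/\kappa$.

*Proof.* Write the observations as $Y_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are i.i.d. uniform. Put $a=Q(\kappa/(2b))$ and $Y_i'=\max\{Y_i,a\}$.

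By Chebyshev's inequality, the number of $U_i\le\kappa/(2b)$ lies in $[\kappa/4,\kappa]$ except with probability $8/\kappa$. In that case, all these observations are replaced and have $Y'_i=a$, while all others have $Y_i'=Y_i$. Hence
$$b\,\tilde g\ge\sum_iY_i'+\kappa(v_{\max}-a)/4 .$$

Let $\varsigma^2=\operatorname{Var}Y_1'$. If $\varsigma>0$, the mean central limit theorem [22] bounds the 1-Wasserstein distance between $\sum_i(Y_i'-\mathbb EY_1')$ and $\varsigma\sqrt b\,z$ by $\mathbb E|Y_1'-\mathbb EY_1'|^3/\varsigma^2\le v_{\max}-a$. If $\varsigma=0$, the distance is zero. Under an optimal coupling, Markov's inequality shows that the two variables differ by more than $\kappa(v_{\max}-a)/4$ with probability at most $4/\kappa$. Since $\mathbb EY_1'\ge\langle p,v\rangle$, the claim holds with $s=\varsigma/\sqrt b$. ∎

**Lemma A.3 (Subset design).** Let $\epsilon,\psi,t,\zeta$ be as in the proof of Theorem 4. There is $C_0=C_0(\epsilon)$ such that, if $0<\vartheta\le\epsilon/2$, $K\ge2$ and $\vartheta K\ge C_0\log K$, some family $\mathcal J$ of subsets of $[K]$ has the following properties:

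(a) $(1-3\epsilon)\vartheta K\le|J|\le2\vartheta K$ for all $J\in\mathcal J$;

(b) $\log(|\mathcal J|+1)\le(1+5\epsilon)\vartheta Kt^2/2$;

(c) for every regular $z$ and every $T\subseteq[K]$ with $|T|\le\zeta K$, some $J\in\mathcal J$ has $J\cap T=\emptyset$ and $\sum_{j\in J}z_j\ge0$.

*Proof.* Fix $z$ and $T$ as in (c). Let $\mathcal E$ consist of the sets $J$ that satisfy the size bound in (a) and the conclusion of (c). Under $P_0$, include each index in $J$ independently with probability $\vartheta$. Under $P_1$, use probability $\vartheta(1+t\psi(z_j))$ for $j\notin T$, and zero for $j\in T$. Note that $|t\psi|\le\epsilon$.

By (10) and the Cauchy–Schwarz inequality, the mean of $\sum_{j\in J}z_j$ under $P_1$ is at least
$$\vartheta K\big(2\epsilon t-(1+\epsilon)^{3/2}\sqrt\zeta\big)\ge\epsilon t\vartheta K .$$
The mean of $|J|$ lies in $[(1-2\epsilon)\vartheta K,(1+\epsilon)\vartheta K]$. Both variances are at most $2\vartheta K$. Chebyshev's inequality gives $P_1(\mathcal E)\ge1-4/(\epsilon^2t^2\vartheta K)$.

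By Taylor's theorem, an index $j\notin T$ contributes at most $\vartheta t^2z_j^2/(2(1-\epsilon)^2)$ to $\mathrm{KL}(P_1\|P_0)$. An index in $T$ contributes $-\log(1-\vartheta)\le2\vartheta$. Therefore $\mathrm{KL}(P_1\|P_0)\le(1+4\epsilon)\vartheta Kt^2/2$. For large $C_0$, (4) yields
$$P_0(\mathcal E)\ge\pi_0:=\exp\big(-(1+4.5\epsilon)\vartheta Kt^2/2\big).$$

We finish with the usual net argument. Homogeneous half-spaces in $\mathbb R^K$ have VC dimension $K$. By Sauer's lemma, as $z$ and $T$ vary, there are at most $2^K(2^K+1)^K\le e^{2K^2}$ distinct collections $\mathcal E$. Draw $\lceil3K^2/\pi_0\rceil$ sets independently from $P_0$. The probability that they miss some $\mathcal E$ is at most $e^{2K^2-3K^2}<1$. Fix an outcome that misses none, and discard the sets that violate (a). The remaining family satisfies (a) and (c), and it satisfies (b) when $C_0$ is large. ∎
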